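\documentclass{elsarticle}

\usepackage{amssymb,amsmath}

\newcommand{\var}[1]{\mathrm{var}\left(#1\right)}
\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\mc}{\mathbb{C}}
\newcommand{\mk}{\mathbb{K}}
\newcommand{\pick}{\mathcal{P}}
\newcommand{\fbar}{\overline{f}}
\newcommand{\gbar}{\overline{g}}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{Recovering a Markov modulated source with batched arrivals from its
queue length distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A discrete-time queue with one deterministic server is fed by an on/off
source with memoryless off periods and batched arrivals.  This paper asks
whether the equilibrium queue length distribution alone determines the
distributions of both the on periods and the batch sizes.  Among sources
which can form a queue and for which both distributions have all exponential
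moments, it does whenever an on period can exceed two time units.  The
exceptions are classified.  The moment condition cannot be replaced by
exponential decay at any fixed rate.  For every utilisation below one and
every Hurst parameter in $(1/2,1)$, a long-range dependent source is
constructed whose queue length distribution is exactly that of a two-state
source with batches of infinite variance.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper considers whether a queue can tell long bursts from large batches.
The system is the one solved by Clegg \cite{clegg2006} and it operates as
follows.
\begin{itemize}
\item Each time unit is either {\em on\/} or {\em off\/}.
\item An {\em off\/} unit brings no work.  With probability $f_i$, $i\geq0$,
exactly $i$ {\em on\/} units come between it and the next {\em off\/} unit.
\item Each {\em on\/} unit independently brings a batch of work, which has
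size $i\geq1$ with probability $g_i$.
\item The server completes one unit of work in each time unit, if there is
any.
\end{itemize}

Let $\fbar$ and $\gbar$ be the means of $f$ and $g$ and let $\rho$ be the
utilisation.  The equilibrium queue length $Q$ was shown in \cite{clegg2006}
to have mean
\begin{equation}
\E{Q}=\frac{\gbar(\gbar-1)\var{f}+\fbar(1+\fbar)\var{g}}
{2(1+\fbar)^2(1-\rho)}.
\label{eqn:mean}
\end{equation}
As far as the mean is concerned, therefore, variability of the {\em on\/}
periods can be traded for variability of the batches.  The question here is
whether the trade can be made so precisely that the whole distribution of $Q$
is unchanged.

Two different sources with the same distribution of $Q$ will be called
{\em twins\/}.  A source will be called {\em light\/} if $f$ and $g$ both have
all exponential moments.  This includes distributions with finite support and
those with Poisson tails.  It is always assumed that $g_1<1$, since otherwise
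no queue forms.  Three results are proved.

First, a light source whose {\em on\/} periods can exceed two time units has
no light twin.  The utilisation, the number of states and the largest batch
size need not be known.  Within this class, one marginal distribution of the
queue fixes the law of the entire arrival process.  Light twins with shorter
{\em on\/} periods do exist, and all of them are described
(theorem \ref{thm:light}).

Second, the word {\em light\/} cannot be weakened to exponential decay at a
fixed rate.  For every $R>1$ there are sources with finite support, and with
{\em on\/} periods as long as desired, which have a twin with bounded batches
and {\em on\/} period probabilities $O(R^{-i})$ (theorem \ref{thm:sharp}).

Third, the distribution of $Q$ need not reveal long-range dependence.  Under
explicit conditions, all the variability of the {\em on\/} periods can be
moved into the batches, leaving a Markov chain with two states
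(theorem \ref{thm:lrd}).  The conditions are met by long-range dependent
sources with any utilisation in $(0,1)$ and any Hurst parameter in $(1/2,1)$.
Their twins have batches of infinite variance.

Section \ref{sec:model} sets out the model, discusses earlier work and derives
a rule for exchanging batch size against {\em on\/} period length.
Section \ref{sec:light} solves the problem for light sources.
Section \ref{sec:twins} constructs twins which are not light, and
section \ref{sec:examples} gives exact examples.

\section{The queuing model and its inverse problem}
\label{sec:model}

Let $X_t$ be the Markov chain which moves from state $0$ to state $i$ with
probability $f_i$ and from a state $i>0$ to $i-1$.  The work $Y_t$ arriving in
$[t,t+1)$ is zero if $X_t=0$ and is otherwise drawn independently from $g$.
The queue length obeys
\begin{equation*}
Q_{t+1}=\max(0,\,Q_t+Y_t-1).
\end{equation*}
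A {\em source\/} is a pair $(f,g)$ with finite means such that $0<f_0<1$,
$g_1<1$ and
\begin{equation*}
\rho=\frac{\gbar\,\fbar}{1+\fbar}<1.
\end{equation*}
Let $n\geq1$ be the longest possible {\em on\/} period and $m\geq2$ the
largest possible batch.  Either may be infinite.  The inverse problem is to
find $(f,g)$ from the equilibrium generating function $q(z)=\E{z^Q}$.

\subsection{Related work}

The forward problem is well understood.  For finite chains, $q(z)$ is found in
\cite{clegg2006}.  Takine \cite{takine2026} gives explicit mean waiting times
for priority queues fed by several sources with geometric {\em off\/} periods.
Clegg and Dodson \cite{clegg2005} use the infinite chain to generate
long-range dependence.

Inverse problems for queues are surveyed in
\cite{asanjarani2021,baccelli2009}.  The closest work on recovering an input
from an equilibrium distribution appears to be that of Hansen and Pitts
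\cite{hansen2006}, who invert the Pollaczek--Khinchin formula for the M/G/1
queue.  That input has independent increments.  Identifiability of Markov
modulated processes has been studied when the process itself is observed
\cite{ryden1996}.  Here the input is correlated in time, but the data contain
no information on the order in which queue lengths occur.

The work in an {\em on\/} period is a random sum.  Recovering the summands of
a random sum is known as decompounding \cite{belomestny2024,buchmann2003}.
There the law of the number of terms is given or is assumed to be Poisson,
whereas here it is as unknown as the law of the summands.

Treating the net input of an {\em on\/} period as one job is a standard device
\cite{kella1992}.  It is known that heavy-tailed {\em on\/} periods give a
heavy-tailed queue \cite{boxma1996}, and that an on/off fluid queue and an
M/G/1 queue with heavy-tailed jobs can have the same tail asymptotics
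\cite{borst2023}.  Section \ref{sec:lrd} obtains equality of every queue
length probability for two sources within the present model.

Two results from analysis are used, and each is stated where it is needed.
They are a theorem of Beurling \cite{beurling1949} on entire functions and the
description of completely monotone sequences given by Liu and Pego
\cite{liu2016}.

\subsection{Basic properties of the generating function}

Write $f(w)=\sum f_iw^i$, $g(z)=\sum g_iz^i$ and $h(z)=g(z)/z$.  Define
\begin{equation*}
F(w)=\frac{1-f(w)}{1-w},\qquad G(z)=\frac{1-g(z)}{1-z},\qquad
H(z)=\frac{1-h(z)}{1-z},
\end{equation*}
and let $u(z)=F(h(z))$.  All these series have non-negative coefficients.
Those of $F$ are $F_j=\sum_{i>j}f_i$, which are positive exactly when $j<n$.
Also $u(0)>0$, $u(1)=\fbar$, $G(1)=\gbar$ and
\begin{equation}
h=1+(z-1)H,\qquad G=1+zH=h+H.
\label{eqn:hGH}
\end{equation}

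The formula for $q$ in \cite{clegg2006} is needed for infinite $n$ and $m$, so
a short derivation is included.  Divide time into cycles, each made of
$i\geq0$ {\em on\/} units and then one {\em off\/} unit.  The queue length $W$
at the start of a cycle changes to $\max(0,W+S-1)$ at the start of the next.
Here $S$ is independent of $W$, with generating function $f(h(z))$ and mean
$\fbar(\gbar-1)<1$.  Since $1-f(h)=(1-z)Hu$, the usual solution of this
recursion is
\begin{equation*}
\E{z^W}=\frac{[1-\fbar(\gbar-1)](z-1)}{z-f(h)}
=\frac{1-\fbar(\gbar-1)}{1-Hu}.
\end{equation*}
After $j$ {\em on\/} units of a cycle the generating function has been
multiplied by $h^j$, and $\sum_if_i\sum_{j=0}^ih^j=1+hu$.  Dividing by the
mean cycle length $1+\fbar$ gives
\begin{equation}
q=b_0\,\frac{1+hu}{1-Hu},\qquad b_0=1-\rho.
\label{eqn:q}
\end{equation}

By \eqref{eqn:hGH}, $q+b_0(z-1)=b_0(z+u)/(1-Hu)$.  The function
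$\sigma=q/[q+b_0(z-1)]$ therefore satisfies
\begin{equation}
\sigma=\frac{1+hu}{z+u}=h-\frac{zh-1}{z+u},
\label{eqn:sigma}
\end{equation}
and hence
\begin{equation}
\frac{\sigma-1}{z-1}=H-\frac{G}{z+u},\qquad
\frac{z\sigma-1}{z-1}=\frac{Gu}{z+u}.
\label{eqn:forms}
\end{equation}
Knowing $\sigma$ is equivalent to knowing $q$ and $\rho$, because
$q/b_0=(z-1)\sigma/(1-\sigma)$ and $q(1)=1$.  Given $\sigma$, each of $h$ and
$u$ determines the other by \eqref{eqn:sigma}.  Together they determine $F$,
since $h$ is not constant.  Thus {\em two sources with the same $\sigma$ are
equal if they share either $h$ or $u$\/}.

Quantities belonging to a second source will carry a tilde.  By
\eqref{eqn:forms}, two sources have the same $q$ and $\rho$ exactly when
\begin{equation}
\frac{Gu}{z+u}=\frac{\tilde G\tilde u}{z+\tilde u}.
\label{eqn:product}
\end{equation}
As $G(0)=\tilde G(0)=1$, there is a power series $L$ with
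$\tilde G/G=1+zL$.  Equation \eqref{eqn:product} then reduces to
$u-\tilde u=L\tilde u(z+u)$.  This gives the {\em exchange rule\/}: two
sources have the same $q$ and $\rho$ if and only if, for some power series
$L$,
\begin{equation}
\tilde G=(1+zL)G\qquad\text{and}\qquad (z+u)(1-L\tilde u)=z+\tilde u.
\label{eqn:exchange}
\end{equation}
The second equation can also be written $u=(1+zL)\tilde u/(1-L\tilde u)$.  A
factor of the batch function $\tilde G$ has been passed to the {\em on\/}
periods.

When this rule is used to construct a source, its stability need not be
checked.  The two sides of \eqref{eqn:product} take the values $\rho$ and
$\tilde\rho$ at $z=1$.

\subsection{Notation}

The symbols used repeatedly are listed below.
\begin{itemize}
\item $n$, $m$ --- the longest {\em on\/} period and the largest batch.
\item $\rho$, $b_0$ --- the utilisation and $1-\rho$.
\item $h$ --- the generating function of the batch size less one.
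\item $F$, $G$, $H$ --- the tail generating functions of $f$, $g$ and $h$.
\item $u$ --- the composition $F(h(z))$.
\item $q$ --- the generating function of the equilibrium queue length.
\item $\sigma$ --- the function $q/[q+b_0(z-1)]$.
\item $x$ --- a real positive value of $z$.
\item $A_j$ --- the $j$th coefficient of a power series $A$.
\end{itemize}

\section{Solving the inverse problem for light sources}
\label{sec:light}

For a light source $F$, $G$, $H$, $h$ and $u$ are entire.  Hence $q$ and
$\sigma$ continue to meromorphic functions in the plane, and the identities
above hold everywhere.  The source will be identified from the poles of
$\sigma$ and its behaviour far along the positive axis.

\subsection{Recovering $b_0$}
\label{sec:b0}

If $(n,m)=(1,2)$ then $H=g_2$ and $u=f_1$, and \eqref{eqn:q} becomes
\begin{equation}
q(z)=1+\frac{f_1g_2}{1+f_1}(z-1).
\label{eqn:bernoulli}
\end{equation}
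Here $q(x)/x$ has a positive limit as $x\to\infty$.  For every other light
source $Hu$ is not constant, so $Hu$ and $hu$ tend to infinity along the
positive axis.  Since $h(x)/H(x)\sim x$, equation \eqref{eqn:q} gives
\begin{equation}
b_0=-\lim_{x\to\infty}\frac{q(x)}{x}.
\label{eqn:b0}
\end{equation}
The sign of the limit separates the two cases, and in the second case $q$
determines $\sigma$.

Until the end of section \ref{sec:unbounded}, consider two light sources with
$q=\tilde q$, neither having $(n,m)=(1,2)$, and labelled so that
$n\geq\tilde n$.  They have the same $\sigma$.  It will be shown that they are
equal unless $n=2$ and $\tilde n=1$.

\subsection{The poles and growth of $\sigma$}
\label{sec:poles}

The functions $1+hu$ and $z+u$ have no common zero.  Indeed, at such a zero
$g(z)=zh(z)=1$.  This forces $|z|\geq1$, so $w=h(z)=1/z$ has $|w|\leq1$.
Moreover
\begin{equation*}
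1-\sum_i f_iw^{i+1}=(1-w)(1+wF(w))=0.
\end{equation*}
An average of points of the closed unit disc equals one only if every point
with positive weight equals one.  As $f_0>0$, it follows that $w=1$.  But then
$1+hu=1+\fbar\neq0$, a contradiction.

The poles of $\sigma$ are therefore exactly the zeros of $z+u$.  Consequently
{\em $z+u$ and $z+\tilde u$ have the same zeros with the same
multiplicities\/}.  If $n=\tilde n=1$ these functions are $z+f_1$ and
$z+\tilde f_1$, so $u=\tilde u$ and the sources are equal.  Assume from now on
that $n\geq2$.

For $x\geq1$ the inequalities $xh(x)\geq1$ and $u(x)\geq\fbar$ hold, so
\eqref{eqn:sigma} gives
\begin{equation}
\frac{\fbar}{x+\fbar}\,h(x)\leq\sigma(x)\leq h(x).
\label{eqn:compare}
\end{equation}
The second source obeys the corresponding bounds.  If $m$ is finite then
$\sigma(x)$ grows at most polynomially.  If $m$ is infinite then it grows
faster than every power of $x$.  Hence $m$ and $\tilde m$ are both finite or
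both infinite.

\subsection{Bounded batches}
\label{sec:bounded}

Suppose that $m$ and $\tilde m$ are finite.  By \eqref{eqn:forms}, $\sigma$ is
rational exactly when the entire function $u$ is a polynomial, that is, when
$n$ is finite.  So $n$ is finite if $\tilde n$ is.  In that case $z+u$ has
degree $(n-1)(m-1)$.

If $\tilde n=1$ then $z+u$ has just one zero, and so $n=m=2$.

Now let $\tilde n\geq2$.  From \eqref{eqn:forms},
\begin{equation}
H-\tilde H=\frac{G}{z+u}-\frac{\tilde G}{z+\tilde u}.
\label{eqn:diff}
\end{equation}
For $x\geq2$, $G(x)\leq2h(x)$ and $u(x)\geq F_1h(x)+F_2h(x)^2$.  The first
fraction in \eqref{eqn:diff} is therefore bounded as $x\to\infty$, and it
tends to zero if $n\geq3$.  The same applies to the second fraction.  Hence
the polynomial $H-\tilde H$ is a constant $c$, and $c=0$ if $\tilde n\geq3$.

It remains to treat $\tilde n=2$.  The non-zero polynomials $H$ and $\tilde H$
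differ by a constant, so $m=\tilde m$.  Counting zeros then gives $n=2$, and
$z+\tilde u=\kappa(z+u)$ for a constant $\kappa$.  The two sources now play
symmetric roles, so if $c\neq0$ it may be assumed that $c>0$.  Multiplying
\eqref{eqn:diff} by $z+\tilde u$ and using $\tilde G=G-cz$ gives
$c\tilde u=(\kappa-1)G$.  Thus $\tilde u$ is proportional to $G$, and
\begin{equation*}
H(0)=\frac{G'(0)}{G(0)}=\frac{\tilde u'(0)}{\tilde u(0)}
=\frac{\tilde F_1\tilde g_2}{\tilde F_0+\tilde F_1\tilde g_1}
\leq\tilde g_2\leq1-\tilde g_1=\tilde H(0).
\end{equation*}
This contradicts $c>0$.  So whenever $\tilde n\geq2$ it follows that
$h=\tilde h$ and the sources are equal.

\subsection{Unbounded batches}
\label{sec:unbounded}

Suppose that $m=\tilde m=\infty$.  The previous argument fails because an
entire function, unlike a polynomial, can tend to zero along a ray without
vanishing.  Beurling's theorem limits how quickly this can happen
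(\cite{beurling1949}, see also \cite[Problem and Update 2.35]{hayman2018}).
It states that if $\Psi$ is a non-constant entire function and
$M(x)=\max_{|z|=x}|\Psi(z)|$, then
\begin{equation}
\limsup_{x\to\infty}\frac{\log|\Psi(x)|}{\log M(x)}\geq-1.
\label{eqn:beurling}
\end{equation}
No assumption on the order of $\Psi$ is required.

Let $\mk=\mc(z)$ be the field of rational functions.  Write
$\psi=O^*(\sigma^k)$ if there is a $C$ such that
$|\psi(x)|\leq x^C\sigma(x)^k$ for all large $x$.  Every element of $\mk$ is
$O^*(1)$.  By \eqref{eqn:compare}, $h$ and $\tilde h$ are $O^*(\sigma)$, their
reciprocals are $O^*(\sigma^{-1})$, and $\log x=o(\log\sigma(x))$.

Let $P$ be a polynomial in two variables over $\mk$, of total degree at most
$k$, where $k\geq1$.  Then
\begin{equation}
P(h,\tilde h)=O^*(\sigma^{-k-1})\quad\text{implies}\quad
P(h,\tilde h)\equiv0.
\label{eqn:vanish}
\end{equation}
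To prove this, clear denominators so that $\Psi=P(h,\tilde h)$ is entire.
Because the coefficients of $h$ are probabilities, $|h(z)|\leq h(|z|)$, and
likewise for $\tilde h$.  Hence
\begin{equation*}
\log M(x)\leq(k+o(1))\log\sigma(x),\qquad
\log|\Psi(x)|\leq-(k+1+o(1))\log\sigma(x).
\end{equation*}
By \eqref{eqn:beurling}, $\Psi$ is constant.  The constant is zero since
$\Psi(x)\to0$.

Consider first $n=\infty$.  Then $u(x)\geq F_jh(x)^j$ with $F_j>0$ for every
$j$, so \eqref{eqn:sigma} gives $h-\sigma=O^*(\sigma^{-k})$ for every $k$.  If
$\tilde n$ were finite, then
\begin{equation*}
(h-\sigma)(z+\tilde u)=h\,[z+\tilde F(\tilde h)]-1-\tilde h\tilde F(\tilde h)
\end{equation*}
would be a polynomial in $h$ and $\tilde h$ which is $O^*(\sigma^{-k})$ for
every $k$.  It would vanish by \eqref{eqn:vanish}, although it is positive for
$x>1$.  So $\tilde n=\infty$ as well.  Then $h-\tilde h=O^*(\sigma^{-2})$, and
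\eqref{eqn:vanish} gives $h=\tilde h$.

From here on $n$ and $\tilde n$ are finite.  The next step is to show that $h$
and $\tilde h$ satisfy a quadratic equation over $\mk$.  Each of them has an
expansion of the form
\begin{equation}
c_{-1}\sigma+c_0+c_1\sigma^{-1}+c_2\sigma^{-2}+c_3\sigma^{-3}
+O^*(\sigma^{-4}),\qquad c_j\in\mk.
\label{eqn:expansion}
\end{equation}
For $h$, use the fact that $F$ has degree $n-1\geq1$.  Long division in
\eqref{eqn:sigma} gives
\begin{equation}
h=\sigma+r_0+r_1h^{-1}+r_2h^{-2}+r_3h^{-3}+O^*(\sigma^{-4}),
\qquad r_j\in\mk.
\label{eqn:division}
\end{equation}
In particular $h=\sigma+O^*(1)$, so $h^{-1}=\sigma^{-1}+O^*(\sigma^{-2})$ and
$h=\sigma+r_0+r_1\sigma^{-1}+O^*(\sigma^{-2})$.  The geometric series now
expresses $h^{-1}$ as a polynomial in $\sigma^{-1}$ with error
$O^*(\sigma^{-4})$.  Substituting this in \eqref{eqn:division} gives
\eqref{eqn:expansion}.  The same proof applies to $\tilde h$ if
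$\tilde n\geq2$.  If $\tilde n=1$ then
$\tilde h=[(z+\tilde f_1)\sigma-1]/\tilde f_1$ is already of the required
form.

The equation is found by the counting device familiar from Runge's method for
Diophantine equations.  Up to $O^*(\sigma^{-3})$, each of the six functions
$1$, $h$, $\tilde h$, $h^2$, $h\tilde h$, $\tilde h^2$ is a linear combination
over $\mk$ of the five functions $\sigma^2,\ldots,\sigma^{-2}$.  Some
non-trivial combination of the six is therefore $O^*(\sigma^{-3})$.  By
\eqref{eqn:vanish} there is a non-zero polynomial $P$ over $\mk$ with
\begin{equation}
P(h,\tilde h)\equiv0,\qquad \deg P\leq2.
\label{eqn:conic}
\end{equation}

The rest of the argument is algebraic.  An entire function which is algebraic
over $\mk$ has polynomial growth and so is a polynomial.  Hence $h$ and
$\tilde h$ are transcendental over $\mk$.  Equation \eqref{eqn:sigma} reads
\begin{equation}
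\Phi(h)=\sigma=\tilde\Phi(\tilde h),\qquad\text{where}\quad
\Phi(w)=\frac{1+wF(w)}{z+F(w)}.
\label{eqn:phi}
\end{equation}
Regard $\Phi$ as a rational function of $w$ over $\mk$.  The roots of its
numerator are complex constants, and no constant is a root of its denominator.
So $\Phi$ has degree $n$ and all its zeros are constants.  The same holds for
$\tilde\Phi$, with degree $\tilde n$.

If $\tilde n=1$ then $\mk(\tilde h)=\mk(\sigma)$, and $h$ has degree
$\deg\Phi=n$ over this field.  Equation \eqref{eqn:conic} shows that this
degree is at most two.  Hence $n=2$.

Finally let $\tilde n\geq2$ and put $d=h-\tilde h$.  By
\eqref{eqn:division} for both sources, $d=O^*(1)$.  Suppose that $d$ is not a
polynomial, so that it is transcendental over $\mk$.  Write \eqref{eqn:conic}
as
\begin{equation*}
\lambda h^2+A(d)h+B(d)=0,
\end{equation*}
where $\lambda\in\mk$ and $A$, $B$ are polynomials over $\mk$ of degrees at
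most one and two.  These three are not all zero.  Dividing by $h^2$ shows that
$\lambda=O^*(\sigma^{-1})$, so $\lambda=0$.  Then $A\neq0$, as otherwise $B$
would vanish too.  Thus $h=r(d)$ with $r=-B/A$.  The function $r$ is not a
polynomial because $h$ is not $O^*(1)$.  Therefore
\begin{equation*}
r(s)=\beta s+\gamma+\frac{\delta}{s-s_0},\qquad
\beta,\gamma,\delta,s_0\in\mk,\quad\delta\neq0.
\end{equation*}
Since $d$ is transcendental, \eqref{eqn:phi} gives an identity of rational
functions of $s$,
\begin{equation}
\Phi(r(s))=\tilde\Phi(r(s)-s).
\label{eqn:identity}
\end{equation}
Both $\Phi$ and $\tilde\Phi$ have leading term $w$ at infinity.  There are
three cases.
\begin{itemize}
\item If $\beta\neq0,1$, the two sides of \eqref{eqn:identity} have the
different leading terms $\beta s$ and $(\beta-1)s$ at infinity.
\item If $\beta=1$, comparing degrees gives $2n=\tilde n$, contrary to
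$n\geq\tilde n$.
\item If $\beta=0$, comparing degrees gives $n=2\tilde n\geq4$.  The right
side has a pole at $s=\infty$, so $\gamma$ is a pole of $\Phi$.  This means
that $F(\gamma(z))=-z$.  Taking degrees in $z$ gives $(n-1)\deg\gamma=1$,
which is impossible.
\end{itemize}
Hence $d$ is a polynomial.  Now \eqref{eqn:phi} gives
$\Phi(w)=\tilde\Phi(w-d)$ identically in $w$.  Comparing zeros shows that $d$
is a difference of two constants.  As $d(1)=0$, it follows that $h=\tilde h$
and the sources are equal.

\subsection{Uniqueness results}
\label{sec:results}

Apart from \eqref{eqn:bernoulli}, the only remaining possibility for light
twins is $n=2$, $\tilde n=1$.  Here section \ref{sec:poles} shows that
$(z+u)/(z+\tilde f_1)$ is entire and has no zeros.  By \eqref{eqn:sigma} it
equals $(1+hu)/(1+\tilde f_1\tilde h)$.  Conversely, equality of these two
ratios gives $\sigma=\tilde\sigma$ and so $q=\tilde q$.  This completes the
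proof of the main result.

\begin{theorem}
\label{thm:light}
Two different light sources with $n\geq\tilde n$ have the same equilibrium
queue length distribution if and only if one of the following holds.
\begin{itemize}
\item[(a)] $n=\tilde n=1$, $m=\tilde m=2$ and
$f_1g_2/(1+f_1)=\tilde f_1\tilde g_2/(1+\tilde f_1)$.
\item[(b)] $n=2$, $\tilde n=1$ and, for some entire function $\phi$,
\begin{equation}
z+u=(z+\tilde f_1)e^{\phi},\qquad 1+hu=(1+\tilde f_1\tilde h)e^{\phi}.
\label{eqn:exception}
\end{equation}
\end{itemize}
In particular, a light source with $n\geq3$ is determined among all light
sources by its queue length distribution.
\end{theorem}

In case (a) the queue never exceeds one.  Outside that case, light twins have
the same utilisation by \eqref{eqn:b0}.  Also, no three light sources then
share a distribution, since each pair would need the values $n=2$ and
$\tilde n=1$.

With bounded batches, case (b) requires $n=m=2$ by
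section \ref{sec:bounded}.  Put $p=g_2$, so that $G=1+pz$ and
$u=\fbar+f_2p(z-1)$.  The zero of $z+u$ gives $\tilde f_1$, and
\eqref{eqn:exchange} holds with $L$ equal to a constant $\ell$:
\begin{equation}
\tilde f_1=\frac{\fbar-f_2p}{1+f_2p},\qquad
\ell=\frac{f_2p}{\fbar-f_2p},\qquad
\tilde G=(1+pz)(1+\ell z).
\label{eqn:smalltwin}
\end{equation}
A source with $n=m=2$ therefore has a light twin exactly when
$\tilde f_1<1$ and $p+\ell\leq1$.  Section \ref{sec:examples} shows that case
(b) also occurs with unbounded batches.

When $3\leq n<\infty$ and $m<\infty$, the source can be computed from the
rational function $q$ by polynomial division.  Equation \eqref{eqn:b0} gives
$b_0$ and hence $\sigma$.  By \eqref{eqn:forms}, the polynomial part of
$(\sigma-1)/(z-1)$ is $H$, and the remainder gives $u$.  Repeated division of
$u$ by $h$ then gives $F_0,F_1,\ldots$ in turn.

It matters that the queue is sampled at all times.  The distribution at the
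start of a cycle depends only on $f(h(z))$.  If $f$ is Poisson with mean
$\mu$, this composition is unchanged when $\mu$ is replaced by $2\mu$ and $h$
by $(1+h)/2$.  The queue seen at the start of a cycle cannot separate these
two sources.  For light $g$, theorem \ref{thm:light} shows that $Q$ can.

\section{Constructing twins which are not light}
\label{sec:twins}

Both constructions below use the exchange rule.  The work lies in showing that
the series it produces are probability distributions.

\subsection{Exponentially decaying on periods}

Fix $f$ with $2\leq n<\infty$ and $f_0,\ldots,f_n>0$, and fix $p\in(0,1)$ with
$p\fbar<1$.  For small $\ell>0$, the choice $G=(1+pz)(1+\ell z)$ defines a
source with
\begin{equation}
(g_1,g_2,g_3)=(1-p-\ell,\ p+\ell-p\ell,\ p\ell).
\label{eqn:g3}
\end{equation}
A twin with $\tilde G=1+pz$ is sought.  By \eqref{eqn:exchange}, with the two
sources interchanged, it is enough that
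$\tilde u=(1+\ell z)u/(1-\ell u)$.

Put $w=\tilde h(z)=1-p+pz$ and $\epsilon=\ell/p$.  From \eqref{eqn:hGH},
$h=w+\epsilon(w-1)(w+p)$.  The required function is therefore
$\tilde F=C/(1-\ell B)$, where
\begin{equation*}
B(w)=F\bigl(w+\epsilon(w-1)(w+p)\bigr),\qquad
C(w)=[1+\epsilon(w-1+p)]B(w).
\end{equation*}
These are polynomials in $w$ of degrees $2n-2$ and $2n-1$.  In each, the
coefficient of $\epsilon^i$ has degree at most $n-1+i$ in $w$.  Reading off
the terms of that degree gives, for $0\leq i\leq n$,
\begin{equation*}
B_{n-1+i}=\binom{n-1}{i}f_n\epsilon^i+O(\epsilon^{i+1}),\qquad
C_{n-1+i}=\binom{n}{i}f_n\epsilon^i+O(\epsilon^{i+1}).
\end{equation*}
For $j<n$, both $B_j$ and $C_j$ equal $F_j+O(\epsilon)$.  So when $\ell$ is
small, $B$ and $1/(1-\ell B)$ have non-negative coefficients.  Given $R>1$,
the second series converges at $w=R$ as soon as $\ell B(R)<1$.

Let $\tilde f=1-(1-w)\tilde F$.  Then $\tilde f(1)=1$, the constant term
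$\tilde f_0=1-\tilde F_0$ tends to $f_0$ as $\ell\to0$, and
\begin{equation*}
\tilde f(w)-\tilde f_0=\frac{1}{1-\ell B(w)}
\sum_{j=1}^{2n}\left(C_{j-1}-C_j-\ell\tilde F_0B_j\right)w^j.
\end{equation*}
For $j\leq n$ the bracket tends to $f_j>0$.  For $j=n+i$ with $1\leq i\leq n$
it equals $\binom{n}{i}f_n\epsilon^i+O(\epsilon^{i+1})$.  All the brackets are
thus positive for small $\ell$, and $\tilde f$ is a probability distribution.
This proves the following.

\begin{theorem}
\label{thm:sharp}
Let $2\leq n<\infty$, $f_0,\ldots,f_n>0$, $0<p<1$, $p\fbar<1$ and $R>1$.  For
all sufficiently small $\ell>0$, the source with batch distribution
\eqref{eqn:g3} has a twin with the same utilisation, with $\tilde m=2$ and
with $\sum_i\tilde f_iR^i<\infty$.
\end{theorem}

Taking $n\geq3$ shows that theorem \ref{thm:light} fails if just one of the
four distributions is allowed to decay at a fixed exponential rate, however
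fast, while the other three have finite support.

\subsection{Long-range dependent sources}
\label{sec:lrd}

A sequence $(c_j)_{j\geq0}$ is {\em completely monotone\/} if
$c_j=\int t^j\,d\mu(t)$ for a finite positive measure $\mu$ on $[0,1]$.  Let
$\pick$ be the class of functions which are analytic on
$\mc\setminus[1,\infty)$, are non-negative on $(-\infty,1)$ and have
non-negative imaginary part in the upper half plane.  A real sequence is
completely monotone if and only if its generating function belongs to $\pick$
\cite[Theorem 1]{liu2016}.

Consider a source for which $(F_j)_{j\geq0}$ and $(g_{j+2})_{j\geq0}$ are
completely monotone.  Suppose also that, for some $\eta>0$,
\begin{equation}
g_j\geq\eta\sum_{i\geq j}g_i\quad\text{for all }j\geq1
\label{eqn:hazard}
\end{equation}
and
\begin{equation}
u(-1)<1,\qquad \frac{1}{u(-1)}-\frac{1}{u(0)}\leq\eta.
\label{eqn:cond}
\end{equation}
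A source with $\tilde n=1$ and the same $q$ will be constructed.

For some non-zero measure $\mu$,
\begin{equation*}
h(z)=g_1+\int\frac{z}{1-tz}\,d\mu(t).
\end{equation*}
So $h$ maps each open half plane into itself and increases strictly to one
along $(-\infty,1)$.  Hence $u=F(h)\in\pick$, and
$u(z)=\int(1-tz)^{-1}d\nu(t)$ for a positive measure $\nu$ on $[0,1]$.  In
particular $u$ is positive and non-decreasing on $[-1,0]$.

By \eqref{eqn:cond}, $z+u$ is negative at $-1$ and positive at $0$.  It has a
zero $-a$ with $0<a<1$, and $a=u(-a)\geq u(-1)$.  The function
\begin{equation*}
V(z)=\frac{u(z)-a}{z+a}=\int\frac{t\,d\nu(t)}{(1+at)(1-tz)}
\end{equation*}
belongs to $\pick$.  It never takes the value $-1$, because off the real axis
it is non-real unless it vanishes identically.  Therefore
\begin{equation*}
L=\frac{V}{a(1+V)}
\end{equation*}
also belongs to $\pick$, and $L_0\geq L_1\geq\cdots\geq0$.  These coefficients
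have a finite sum since $L<1/a$ on $[0,1)$.  As $z+u=(z+a)(1+V)$,
\begin{equation}
(z+u)(1-aL)=z+a.
\label{eqn:La}
\end{equation}
Setting $z=0$ and using \eqref{eqn:cond} gives $L_0=1/a-1/u(0)\leq\eta$.

Define $\tilde g=1-(1-g)(1+zL)$.  Then $\tilde g(0)=0$ and $\tilde g(1)=1$.
For $j\geq1$, by \eqref{eqn:hazard},
\begin{equation*}
\tilde g_j=g_j-L_{j-1}+\sum_{i=1}^{j-1}g_iL_{j-1-i}
\geq g_j-L_{j-1}\sum_{i\geq j}g_i\geq0.
\end{equation*}
So $\tilde g$ is a batch distribution with $\tilde g_1\leq g_1<1$.  It has
$\tilde G=(1+zL)G$ and hence a finite mean.  Take $\tilde f_0=1-a$ and
$\tilde f_1=a$, so that $\tilde u=a$.  Then \eqref{eqn:La} is the second
equation of the exchange rule, and the following has been proved.

\begin{theorem}
\label{thm:lrd}
Suppose that a source has $(F_j)_{j\geq0}$ and $(g_{j+2})_{j\geq0}$ completely
monotone and satisfies \eqref{eqn:hazard} and \eqref{eqn:cond}.  Then there is
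a source with $\tilde n=1$ which has the same utilisation and the same
equilibrium queue length distribution.
\end{theorem}

The conditions on $g$ hold, with $\eta=g_1$, for geometric batches and for
batches of size one or two with $0<g_1<1$.  Fix such a $g$ and any
$\rho,\alpha\in(0,1)$.  Put $\fbar=\rho/(\gbar-\rho)$, choose
$0<c<\min(1,\fbar)$ and let
\begin{equation}
F(w)=c+(\fbar-c)\sum_{j\geq0}
\left[\left(1+\frac{j}{N}\right)^{-\alpha}
-\left(1+\frac{j+1}{N}\right)^{-\alpha}\right]w^j.
\label{eqn:family}
\end{equation}
The sequence $(1+j/N)^{-\alpha}$ is completely monotone, being a Laplace
transform in $j$.  So are its successive differences, and the constant $c$
only adds mass at $t=0$.  Hence $(F_j)$ is completely monotone, with sum
$\fbar$.

Each bracket in \eqref{eqn:family} is at most $\alpha/N$, so $F(w)\to c$ for
$|w|<1$ as $N\to\infty$.  Both $h(0)$ and $h(-1)$ lie in $(-1,1)$ because
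$g_1,g_2>0$.  For large $N$, therefore, $F_0<1$ and \eqref{eqn:cond} holds.
This gives a source with utilisation $\rho$ to which theorem \ref{thm:lrd}
applies.

This source is long-range dependent.  Its return times to state zero have a
tail asymptotic to a multiple of $j^{-1-\alpha}$.  For such return times, the
variance of the number of returns by time $t$ is asymptotic to a multiple of
$t^{2-\alpha}$ (\cite[Theorem 10]{feller1949}, as used in \cite{clegg2005}).
The batches have finite variance, so the same is true of the work arriving by
time $t$.  The Hurst parameter is $1-\alpha/2$, which can be any value in
$(1/2,1)$.

The twin is driven by a two-state chain with eigenvalues $1$ and $-a$, which
forgets its initial state geometrically fast.  Its batches have infinite
variance, because $u'(1)=\infty$ and \eqref{eqn:product} force
$\tilde G'(1)=\infty$.

The chain of Clegg and Dodson \cite{clegg2005} is \eqref{eqn:family} with
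$c=0$ and $N=1$.  Suppose that it is {\em on\/} at most half of the time, so
that $\fbar\leq1$, and let $(g_1,g_2)=(1-p,p)$.  Then $u(-1)=F(1-2p)<1$.  Both
$u(-1)$ and $u(0)$ tend to $\fbar$ as $p\to0$, while $\eta=1-p$ tends to one.
This source too has a two-state twin for all small $p>0$.

\section{Exact examples}
\label{sec:examples}

The first example applies the division method of section \ref{sec:results} to
\begin{equation*}
q(z)=\frac{8}{15}\cdot
\frac{2748+304z+216z^2+72z^3+28z^4+6z^5+z^6}
{2128-208z-82z^2-30z^3-7z^4-z^5}.
\end{equation*}
Equation \eqref{eqn:b0} gives $b_0=8/15$, and then
\begin{equation*}
\frac{\sigma-1}{z-1}=\frac{z+3}{5}
-\frac{100(z^2+3z+5)}{z^4+4z^3+18z^2+528z+124}.
\end{equation*}
So $H=(z+3)/5$, $h=(2+2z+z^2)/5$ and
\begin{equation*}
u=\frac{124+28z+18z^2+4z^3+z^4}{500}=0.2+0.1h+0.05h^2.
\end{equation*}
The source is $(f_0,\ldots,f_3)=(0.8,0.1,0.05,0.05)$ and
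$(g_1,g_2,g_3)=(0.4,0.4,0.2)$.  This is the first parameter set simulated in
\cite{clegg2006}.  By theorem \ref{thm:light}, no other light source gives
this queue.

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l|ccc|ccc|} \hline
 & $f_0$ & $f_1$ & $f_2$ & $g_1$ & $g_2$ & $g_3$ \\ \hline
Source & $1/2$ & $0$ & $1/2$ & $1/2$ & $1/2$ & $0$ \\
Twin & $2/5$ & $3/5$ & $0$ & $1/6$ & $2/3$ & $1/6$ \\ \hline
\end{tabular}
\end{center}
\caption{Twins with finite support.}
\label{tab:twins}
\end{table}

Table \ref{tab:twins} shows a pair from \eqref{eqn:smalltwin}, with $p=1/2$
and $\ell=1/3$.  Substituting either row in \eqref{eqn:q} gives
\begin{equation*}
q(z)=\frac{11+4z+z^2}{4(5-z)}.
\end{equation*}
Both have $\rho=3/4$, and for both \eqref{eqn:mean} gives
$\E{Q}=5/8=q'(1)$.

The same two chains give light twins with unbounded batches.  Let $a=3/5$ and
$E=\frac54e^{\epsilon(z-1)}$.  Solving \eqref{eqn:exception} with $e^\phi=E$
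and $u=(1+h)/2$ gives
\begin{align*}
h&=2(z+a)E-2z-1,\\
1+a\tilde h&=2(z+a)^2E-(z+a)(4z+1)+(2z^2+z+1)/E,
\end{align*}
and $h(1)=\tilde h(1)=1$.  At $\epsilon=0$ this is the pair in
table \ref{tab:twins}.  For small $\epsilon>0$, by continuity, $h_0$, $h_1$,
$\tilde h_0$, $\tilde h_1$ and $\tilde h_2$ remain positive and $\rho$ remains
below one.  The other coefficients of $h$ are plainly positive.  So are those
of $\tilde h$, because each coefficient of the quadratic $2E(0)(z+a)^2$
exceeds the corresponding coefficient of $(2z^2+z+1)/E(0)$.

\section{Conclusions}

The mean queue length in this system depends on only four moments of the
source.  Among light sources the full distribution determines every parameter,
apart from the two families in theorem \ref{thm:light}, whose {\em on\/}
periods last at most two time units.  Outside this class, batch size can
sometimes be exchanged exactly for {\em on\/} period length, even when the
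{\em on\/} periods are long.  In particular, a model which fits the queue
length distribution perfectly may still be wrong about whether the traffic is
long-range dependent.

Twins which are not light have been constructed but not classified.  The
results also assume that the distribution of $Q$ is known exactly, and no
error bounds are given for recovery from a finite sample.

\end{document}
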